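# Limits of Inference for an Integral Observed Through Randomly Placed Windows with Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider estimating the integral of a function over the unit cube from noisy integrals over axis-parallel windows, which have uniformly distributed centers and are truncated at the boundary. The errors are normal, with covariance eigenvalues bounded away from zero and infinity. In one dimension this is the first example of He and Severini (2016). For windows of length $h\le1$ and independent errors of variance $\sigma^2$, the information is shown to be $\mathrm{dist}(1,h\mathbb Z)/(\sigma^2\lceil1/h\rceil)$. It vanishes exactly when the window tiles the domain, as it does in that example. In dimension $d$, with finitely many window shapes whose sides are reciprocals of integers, the minimax root mean squared error on a Hölder ball of order $s$ is $n^{-(s+\kappa)/(2s+3\kappa)}$, up to a logarithmic factor. Here $d-\kappa$ is the Hamming radius of the set of shapes. The root-$n$ rate requires $d+1$ such shapes, $d+1$ cubes suffice, and computing the exponent is NP-hard. On the class associated with the Gaussian covariance function, the minimax mean squared error for these designs has order $(\log n/\log\log n)^\kappa/n$. The Gaussian process estimator with fixed covariance parameters attains this order.

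*Keywords:* Semiparametric information, Gaussian process regression, Boxcar deconvolution, Minimax rate, Tiling.

## 1. Introduction

Consider a regression model in which each response is the integral of an unknown function over a window, plus an error. The parameter of interest, $\beta$, is the integral over the whole domain, and the rest of the function is a nuisance parameter. We ask how accurately any method can estimate $\beta$.

He and Severini (2016) proposed *Gaussian process semiparametric regression* (GPSR), in which the nuisance function is integrated out against a Gaussian process. Their Theorem 4.2 gives root-$n$ asymptotic normality under conditions on the resulting covariance matrix. Their first example is the window model on $[0,1]$, with uniform midpoints and windows of length $0.2$, truncated at the endpoints.

We show that root-$n$ consistency cannot be extended to that example, by GPSR or by any other method. For every estimator it fails at almost every sample path of the Gaussian process on which GPSR is based. The cause is that $1/0.2$ is an integer: if the length is changed to $0.21$, the root-$n$ rate is attainable.

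For a fixed length in one dimension we find the information exactly. For random lengths bounded away from zero we find the minimax rate, uniformly in their distribution. In higher dimensions we consider finitely many shapes, each of which tiles the cube. The exponent in the rate is then determined by a combinatorial problem. In the plane, for instance, one, two and three sizes of tiling square give three different rates.

The general tools used here are known. Van der Vaart (1991) characterized positive information by a range condition; see Severini and Tripathi (2012) for regression with an operator acting on the unknown function. Donoho (1994) showed that two-point lower bounds and linear estimators nearly match for linear functionals. These results reduce the question to an extremal problem for the design, and our contribution is to solve that problem for window designs. We know of no earlier account of the loss of information caused by tiling or of the resulting rates.

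Section 2 describes the model and related work on deconvolution. Section 3 introduces the features of a design that govern the answer. The results are stated in Section 4, illustrated in Section 5 and discussed in Section 6. Proofs are collected in the Appendix.

## 2. Review of the Window Model

### 2.1. The model

Let $\mathcal Z=[0,1]^d$. For $z\in\mathcal Z$ and a *shape* $h\in(0,1]^d$, define the window

$$B(z,h)=\mathcal Z\cap\prod_{i=1}^d[z_i-h_i/2,\;z_i+h_i/2].$$

Let $(z_j,H_j)$, $j=1,\dots,n$, be independent copies of $(z,H)$, where $z$ is uniform on $\mathcal Z$ and $H$ is independent of $z$ with known distribution $\mu$. We observe these pairs and

$$Y_j=\int_{B_j}f(t)\,dt+\epsilon_j,\qquad B_j=B(z_j,H_j).$$

The parameter of interest is $\beta=Tf\equiv\int_{\mathcal Z}f$. Writing $f=\beta+\gamma$ with $T\gamma=0$ gives a semiparametric model with covariate $x_j$, the volume of $B_j$.

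### 2.2. Gaussian process semiparametric regression

Fix $\alpha,\tau>0$. Let $\mathbb H$ be the reproducing kernel Hilbert space on $\mathcal Z$ of

$$K(t,t')=\exp\{-|t-t'|^2/(2\alpha^2)\}.$$

Let $G$ be the centered Gaussian process with covariance $K$, conditioned on $TG=0$. Its Hilbert space is $\mathbb H_0=\{g\in\mathbb H:Tg=0\}$.

Let $\Sigma$ be the covariance matrix of $(\int_{B_j}G)_{j\le n}$ given the windows, and let $\tilde\Omega$ be a working covariance matrix for the errors. The GPSR estimator with fixed covariance parameters is

$$\hat\beta_G=(x^TV^{-1}x)^{-1}x^TV^{-1}Y,\qquad V=\tilde\Omega+\tau^2\Sigma .$$

### 2.3. Relationship to deconvolution

On a circle, the window model is boxcar deconvolution. The rate for recovering $f$ then depends on Diophantine properties of the widths (Johnstone and Raimondo, 2004; Pensky and Sapatinas, 2011). The integral, however, is the zeroth Fourier coefficient, which is estimable at the root-$n$ rate for every width. The difficulty studied here is created by the boundary.

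Summing along a lattice, as we do below, is the usual inversion device in uniform deconvolution; see Groeneboom and Jongbloed (2025). The number $d+1$ also occurs in the "three squares" theorems (Berenstein and Taylor, 1977; Gröchenig, Heil and Walnut, 2000). Those theorems recover a whole function from exact averages over $d+1$ cubes with pairwise irrational ratios of sides. Our cubes have commensurable sides, and our question concerns one functional in the presence of noise.

## 3. Features of Specific Window Designs

### 3.1. Chains

Let $d=1$ and $H\equiv h$. For $u\in(0,h)$, the windows with centers $u,u+h,u+2h,\dots$ in $(0,1)$ form a *chain*. If a chain covers $[0,1]$, its integrals add up to $\beta$. Such a chain has $m=\lceil1/h\rceil$ windows.

Put $r=1-(m-1)h$. Apart from boundary cases, a chain covers $[0,1]$ exactly when $u$ lies in

$$U=(0,h/2)\cap(r-h/2,\,r).$$

This interval has length

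$$\Delta=\min(r,h-r)=\mathrm{dist}(1,h\mathbb Z).$$

Thus, when the window tiles $[0,1]$, a covering chain has no room to slide.

### 3.2. Combs

For a positive integer $N$, define the signed measure

$$\nu_N=\sum_{k=0}^{2N}(-1)^k\delta_{k/(2N)}.$$

Its total mass is 1. Almost every window of length $1/N$ contains exactly two consecutive atoms, and so has $\nu_N$-measure zero. A smoothed version of $\nu_N$ therefore changes $\beta$ while hardly changing the data.

### 3.3. The tiling index

A product of combs is invisible to a shape that matches it in at least one coordinate. For a finite set of shapes $\mathcal H$, define the *tiling index*

$$\kappa=\max_{N\in\{1,2,\dots\}^d}\ \min_{h\in\mathcal H}\ \#\{i:h_i=1/N_i\}.$$

When all sides are reciprocals of integers, $d-\kappa$ is the radius of the smallest Hamming ball that contains $\mathcal H$.

## 4. Asymptotic Properties of the Minimax Risk

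### 4.1. Basic approach

Fix $M>0$ and $s>0$. Let $\mathcal F_s$ be the ball of radius $M$ in the Hölder space $C^s(\mathcal Z)$, and let

$$\mathcal G=\{\beta+\gamma:\ |\beta|\le M,\ \gamma\in\mathbb H_0,\ \|\gamma\|_{\mathbb H}\le M\}.$$

For either class $\mathcal F$, write $R_n(\mathcal F)=\inf_{\hat\beta}\sup_{f\in\mathcal F}E_f(\hat\beta-Tf)^2$. Define

$$\mathcal E(f)=E\Big(\int_{B(z,H)}f\Big)^2,\qquad I=\inf\{\mathcal E(f):f\text{ continuous},\ Tf=1\}.$$

For independent errors of variance $\sigma^2$, the information for $\beta$ is $I/\sigma^2$.

Two standard bounds are used, both valid under Condition A below. The Kullback–Leibler divergence between the models with mean functions $f$ and $0$ is at most $Cn\mathcal E(f)$. The two-point method (Tsybakov, 2009, Theorem 2.2) therefore gives

$$R_n(\mathcal F)\ge c\,(Tf)^2\quad\text{if } f\in\mathcal F\text{ and } n\mathcal E(f)\le1. \tag{1}$$

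Say that a function $\psi$ has *cost* at most $Q$ if $\psi(t)=E[w(z,H)1\{t\in B(z,H)\}]$ almost everywhere, for some $w$ with $Ew^2\le Q^2$. Cost is subadditive. The estimator $n^{-1}\sum_jw(z_j,H_j)Y_j$ has mean $\int\psi f$ and variance at most $C(1+\|f\|_\infty^2)Q^2/n$. Hence

$$R_n(\mathcal F)\le \frac{CQ^2}{n}+\sup_{f\in\mathcal F}\Big(\int(1-\psi)f\Big)^2. \tag{2}$$

### 4.2. Regularity conditions

**Condition A** The error vector is $N(0,\Omega)$ and is independent of the windows. The matrices $\Omega$ and $\tilde\Omega$ are nonrandom, with eigenvalues in a fixed compact subset of $(0,\infty)$.

This allows, for example, stationary invertible ARMA errors and clusters of bounded size with a random intercept. The lower bounds hold even if $\Omega$ is known.

**Condition B** The dimension is $d=1$, and $h_0\le H\le1$ for a fixed $h_0>0$.

**Condition B′** The support $\mathcal H$ of $\mu$ is finite. In each coordinate, either all the side lengths are reciprocals of integers or none of them is.

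Condition B′ holds for any single shape and for any finite set of shapes that tile the cube.

Throughout, $n$ is large and $\ell_n=\log n/\log\log n$. The constants $c,C$, and those implied by $\asymp$, may depend on $d,s,M,\alpha,\tau$ and the eigenvalue bounds. They may also depend on $h_0$ under Condition B, and on $\mu$ under Condition B′.

### 4.3. Main results

The first result gives the exact information for a fixed length.

**Theorem 4.1** *Let $d=1$ and $H\equiv h\in(0,1]$. Then*

$$I=\frac{\mathrm{dist}(1,h\mathbb Z)}{\lceil1/h\rceil}.$$

*If the errors are independent $N(0,\sigma^2)$ variables, independent of the windows, then $nR_n(\mathcal F_s)$ and $nR_n(\mathcal G)$ both tend to $\sigma^2/I$. The limit is infinite exactly when $1/h$ is an integer.*

The second shows that, under Condition B, a fixed tiling length is the only design with zero information. It also describes the transition near such a design.

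**Theorem 4.2** *Assume Conditions A and B, and let $\Delta_\mu=\min_{N\ge1}E|H-1/N|$. Then $I\asymp\Delta_\mu$ and, uniformly in $\mu$,*

$$R_n(\mathcal F_s)\asymp\min\Big\{\frac1{n\Delta_\mu},\ n^{-2(s+1)/(2s+3)}\Big\},\qquad R_n(\mathcal G)\asymp\min\Big\{\frac1{n\Delta_\mu},\ \frac{\ell_n}{n}\Big\}.$$

The third covers several shapes in any dimension.

**Theorem 4.3** *Assume Conditions A and B′. Then $R_n(\mathcal G)\asymp\ell_n^\kappa/n$ and*

$$c\,(\log n)^{-2(d-1)}\,n^{-2(s+\kappa)/(2s+3\kappa)}\le R_n(\mathcal F_s)\le C\,n^{-2(s+\kappa)/(2s+3\kappa)}.$$

*The logarithmic factor can be omitted if $\kappa=0$ or if there is a single shape.*

The fourth shows that GPSR is rate optimal on $\mathcal G$. It also shows that the lower bound holds at typical functions, and not only in the worst case.

**Theorem 4.4** *Assume Conditions A and B′, and fix $\alpha$ and $\tau$.*

*(a) Both $\ell_n^\kappa\,x^TV^{-1}x/n$ and its reciprocal are bounded in probability.*

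*(b) $\sup_{f\in\mathcal G}E_f(\hat\beta_G-Tf)^2\le C\ell_n^\kappa/n$.*

*(c) Let $\hat\beta_n$ be any sequence of estimators, and let $r_n^2=o(\ell_n^\kappa/n)$. Draw $f=\beta+\tau G$, with $\beta\sim N(0,1)$ independent of $G$. Then, for almost every $f$,*

$$\liminf_{n\to\infty}P_f(|\hat\beta_n-Tf|\le r_n)=0.$$

*In particular, if $\kappa\ge1$, the set of $f$ at which $\hat\beta_n$ is root-$n$ consistent has probability zero.*

## 5. Examples

### 5.1. Example 1: Windows of length 0.2

The design of He and Severini (2016, Section 5.1) has $\kappa=1$. Table 1 shows how it compares with nearby designs, using Theorem 4.1.

Table 1: Limiting Minimax Risk for Windows of Fixed Length

| $h$ | 0.19 | 0.2 | 0.201 | 0.21 | 2/9 | 0.25 |
|---|---|---|---|---|---|---|
| $\lim nR_n/\sigma^2$ | 120 | $\infty$ | 1000 | 100 | 45 | $\infty$ |

At $h=0.2$, the best root mean squared error over a Lipschitz ball has order $n^{-2/5}$. Theorem 4.4(a) gives $x^TV^{-1}x/n\to0$ in probability for every fixed value of the covariance parameters. Condition C of He and Severini, which requires a positive limit, therefore fails in their example.

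Their Theorem 4.2 is not contradicted, nor is their simulation with $n=25$. However, Theorem 4.4(c) shows that no choice of covariance parameters, including the restricted maximum likelihood (REML) choice, restores the root-$n$ rate.

### 5.2. Example 2: Cubes of several sizes

Suppose that $p$ shapes are used, each of which tiles the cube. Assign $\lfloor d/p\rfloor$ coordinates to each shape, and choose $N_i$ to match that shape in those coordinates. This shows that $\kappa\ge\lfloor d/p\rfloor$. Hence the root-$n$ rate requires $p\ge d+1$.

If the shapes are cubes of distinct sizes, each $N_i$ matches at most one of them, so $\kappa=\lfloor d/p\rfloor$. Thus any $d+1$ distinct tiling cubes suffice.

For Lipschitz functions in the plane, one, two and three sizes of tiling square give root mean squared errors of order $n^{-3/8}$, $n^{-2/5}$ and $n^{-1/2}$. The second of these is up to a logarithmic factor.

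### 5.3. Example 3: Two resolutions in each coordinate

Suppose that every side has length $1/2$ or $1/3$. In the definition of $\kappa$ we may then restrict $N$ to $\{2,3\}^d$. For such an $N$, only the complementary shape disagrees with it in every coordinate. The root-$n$ rate is therefore attainable if and only if all $2^d$ shapes are used.

For a general list of these shapes, $d-\kappa$ is the radius of an arbitrary binary code. Deciding whether a listed binary code has radius at most a given integer is NP-complete (Frances and Litman, 1997). The exponent $(s+\kappa)/(2s+3\kappa)$ is strictly decreasing in $\kappa$. Computing it is therefore NP-hard when $d$ is part of the input.

## 6. Discussion

It is natural to choose a window that fits the domain a whole number of times. When the windows are placed at random, this choice destroys the information for the total. In one dimension, any non-degenerate variation of the length within $[h_0,1]$ restores it. In higher dimensions, mixing tiling shapes works only if every product of combs is detected by some shape.

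Three questions are not settled here.

- The Hölder bounds in Theorem 4.3 differ by a logarithmic factor when $d\ge2$, there are several shapes and $\kappa\ge1$.
- The lower bounds in that theorem hold for every finite set of shapes, but our upper bounds use Condition B′.
- Theorem 4.4(b) concerns fixed covariance parameters. We prove no upper bound for the version of GPSR that estimates them by REML.

## Appendix: Technical Details

In one dimension, write $\|\cdot\|$ for the $L_2[0,1]$ norm and $A_hw(z)=\int_{B(z,h)}w$. For a measure $\nu$, write $A_h\nu(z)=\nu(B(z,h))$. The operator $A_h$ is symmetric. Consequently, under Condition B′, a product $\bigotimes_iA_{h_i}w_i$ with $h\in\mathcal H$ has cost at most $\mu(\{h\})^{-1/2}\prod_i\|w_i\|$.

For a class $\mathcal F$, let $\omega_J$ be the largest error of best uniform approximation by polynomials of degree less than $J$. The supremum is over all $f\in\mathcal F$ and all segments in $\mathcal Z$ parallel to an axis. Then

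$$\omega_J\le CJ^{-s}\ \text{ for }\mathcal F_s,\qquad \omega_J\le M(\sqrt2/\alpha)^J/\sqrt{J!}\ \text{ for }\mathcal G. \tag{A1}$$

The first bound is Jackson's theorem. The second follows from Taylor's formula and the reproducing property, which gives $|\partial_i^Jg|\le\|g\|_{\mathbb H}\,\alpha^{-J}\{(2J-1)!!\}^{1/2}$. In particular, for $\mathcal G$ and large $n$, we have $\omega_J\le1/n$ whenever $J\ge3\ell_n$.

### Lemma A.1

*Fix $N$. For each $J\ge1$ there is an entire function $p_J$, real on the real line, with $Tp_J=1$ and the following properties. Constants may depend on $N$.*

*(i) $|p_J^{(k)}|\le C_kJ^{k+1}$ on $[0,1]$, and $|p_J(t)|\le e^{CJ}$ for complex $|t|\le2$.*

*(ii) $\|A_hp_J-A_h\nu_N\|^2\le C/J$ for every $h\in(0,1]$.*

*Moreover, $\|A_h\nu_N\|^2\le\min\{1,\,2N|h-1/N|\}$.*

**Proof:** Let $t_k=k/(2N)$. Let $\chi(t)=\sin^2t/(\pi t^2)$, which has integral 1 and bounded derivatives of all orders. Put

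$$\tilde p(t)=\sum_{k=0}^{2N}(-1)^kc_kJ\chi(J(t-t_k)),\qquad p_J=\tilde p+1-T\tilde p,$$

where $c_0=c_{2N}=2$ and $c_k=1$ otherwise. Since $\int_y^\infty\chi\le1/(\pi y)$, we have $T\tilde p=1+O(1/J)$, and (i) follows.

By the same tail bound, $\Psi(t)=\int_0^tp_J-\nu_N([0,t])$ satisfies

$$|\Psi(t)|\le C\min\{1,\ (J\min_k|t-t_k|)^{-1}\},\qquad 0<t<1.$$

Hence $\|\Psi\|^2\le C/J$. If $B(z,h)=[a,b]$, then for almost every $z$,

$$A_hp_J(z)-A_h\nu_N(z)=\Psi(b)1\{b<1\}-\Psi(a)1\{a>0\}.$$

An untruncated endpoint is a translate of $z$, so (ii) follows.

Finally, $|\nu_N(B)|\le1$ for every interval $B$. If $z$ is farther than $|h-1/N|/2$ from every $t_k$, then $B(z,h)$ contains exactly the two neighboring atoms, and its measure is zero. The remaining $z$ form a set of length at most $2N|h-1/N|$. $\square$

### Lemma A.2

*Let $P_J(t)=\prod_{i=1}^dp_{i,J}(t_i)$, where $p_{i,J}$ is given by Lemma A.1 for an integer $N_i$. There is a $g_J\in\mathbb H_0$ such that*

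$$\|1+g_J-P_J\|_\infty\le Ce^{-J},\qquad \|g_J\|_{\mathbb H}\le e^{CJ\log(J+1)}.$$

*In particular, $\|g_J\|_{\mathbb H}\le n^{1/4}$ when $J=c\ell_n$ with $c$ small.*

**Proof:** Let $K_0(t)=\exp\{-\sum_it_i^2/(2\alpha^2)\}$. We have the expansion

$$K(t,t')=K_0(t)K_0(t')\sum_k\frac{t^kt'^k}{\alpha^{2|k|}k!},$$

where $k$ ranges over multi-indices (Steinwart, Hush and Scovel, 2006). Therefore, for finite sums,

$$\Big\|K_0\sum_ka_kt^k\Big\|_{\mathbb H}^2\le\sum_ka_k^2\alpha^{2|k|}k!.$$

By Cauchy's estimate, the Taylor coefficients of $(P_J-1)/K_0$ satisfy $|a_k|\le e^{CJ}2^{-|k|}$. Truncate the series at $|k|\le C'J$, with $C'$ large, and multiply by $K_0$. The result is within $Ce^{-J}$ of $P_J-1$ on $\mathcal Z$ and has the stated norm. Since $T(P_J-1)=0$, subtracting a multiple of $K_0$ of size $O(e^{-J})$ makes its integral zero. $\square$

### Lemma A.3

*For each integer $J\ge1$ there is an absolutely continuous function $W_J$, vanishing outside $(-1,1)$ and orthogonal to all polynomials of degree less than $2J$, such that*

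$$W_J(0)=1,\qquad\int|W_J|\le C/J,\qquad\int(W_J')^2\le CJ.$$

**Proof:** Put $k=J+1$ and, for $|\theta|\le\pi/2$, define

$$W_J(\sin\theta)=\cos^3\theta\;q(\theta),\qquad q(\theta)=\cos(4k\theta)\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^2 .$$

The trigonometric polynomial $q$ is even and has period $\pi$. Its frequencies lie between $2k+2$ and $6k-2$. By the symmetry $\theta\mapsto\pi-\theta$,

$$\int u^jW_J(u)\,du=\frac12\int_0^{2\pi}\sin^j\theta\cos^4\theta\;q(\theta)\,d\theta .$$

This vanishes when $j+4<2k+2$, that is, when $j<2J$.

Next, $|q|\le1=q(0)$ and $\int_{-\pi/2}^{\pi/2}|q|\le\pi/k$, which gives the $L_1$ bound. Changing variables and using Parseval's identity,

$$\int(W_J')^2\le C\int_{-\pi/2}^{\pi/2}(q^2+q'^2)\le Ck^2\int_{-\pi/2}^{\pi/2}q^2\le Ck.\qquad\square$$

### Lemma A.4

*Let $\psi$ be absolutely continuous on $[0,1]$, with $\psi'\in L_2$ and $\int\psi\,d\nu_N=0$. Then $\psi=A_{1/N}w$ for some $w$ with $\|w\|\le C_N\|\psi'\|$.*

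**Proof:** Put $b=1/(2N)$ and extend $w$ by zero outside $[0,1]$. Then

$$(A_{1/N}w)'(t)=w(t+b)-w(t-b).$$

For $u\in(0,b)$, this operation acts on the vector $(w(u+kb))_{k=0}^{2N-1}$ by the matrix with $1$ just above the diagonal, $-1$ just below it, and zeros elsewhere. The order of the matrix is even, so its determinant is 1. We can therefore solve $(A_{1/N}w)'=\psi'$ with $\|w\|\le C_N\|\psi'\|$.

The difference $A_{1/N}w-\psi$ is then constant. Its integral against $\nu_N$ is $\int w\,A_{1/N}\nu_N-\int\psi\,d\nu_N=0$. Since $\nu_N$ has total mass 1, the constant is zero. $\square$

### Proof of Theorem 4.1

Use the notation of Section 3.1. For $u\in U$,

$$Tf=\sum_{k=0}^{m-1}A_hf(u+kh). \tag{A2}$$

Applying the Cauchy–Schwarz inequality and integrating over $U$ gives $I\ge\Delta/m$.

For the reverse inequality, note that almost every point of $(0,1)$ is a window endpoint in exactly one chain. Set $\Gamma(0)=0$ and $\Gamma(1)=1$, and define $\Gamma$ on the interior endpoints of each chain as follows.

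- If the chain covers $[0,1]$, set $\Gamma=k/m$ at its $k$th interior endpoint.
- If the chain does not reach 1, set $\Gamma=0$.
- If the chain reaches 1 but not 0, set $\Gamma=1$.

Writing $B(z,h)=[a,b]$, we obtain $E\{\Gamma(b)-\Gamma(a)\}^2=\Delta/m$. Approximate $\Gamma$ in $L_2$ by smooth functions with the same values at 0 and 1. Their derivatives $f$ satisfy $Tf=1$ and $\mathcal E(f)\to\Delta/m$. Thus $I=\Delta/m$.

The space $\mathbb H$ contains $K_0$ times any polynomial, so it is dense in $C[0,1]$. Hence $I$ is also the infimum of $\mathcal E(f)$ over $f=1+g$ with $g\in\mathbb H_0$. For such an $f$, the functions $\theta f$ belong to both classes when $|\theta|$ is small. The Fisher information for $\theta$ is $n\mathcal E(f)/\sigma^2$. The van Trees inequality (Tsybakov, 2009, Section 2.7) then gives $\liminf nR_n\ge\sigma^2/I$.

Now suppose that $\Delta>0$. Let $w$ be $\Delta^{-1}$ times the indicator of $U+\{0,h,\dots,(m-1)h\}$. By (A2),

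$$A_hw=1,\qquad\|w\|^2=m/\Delta. \tag{A3}$$

Divide $[0,1]$ into $\lceil n^{3/4}\rceil$ equal cells $D_k$. Use the estimator $\sum_k\bar Y_k\int_{D_k}w$, where $\bar Y_k$ is the mean response for centers in $D_k$, or zero if there are none.

With probability $1-o(1/n)$, every cell count is at least $1-o(1)$ times its expectation. On that event the conditional variance is at most $\{1+o(1)\}\sigma^2\|w\|^2/n$. The conditional bias is $O(n^{-3/4})$, because $A_hf$ is Lipschitz with constant $2\|f\|_\infty$. Off that event the conditional risk is bounded. Therefore $\limsup nR_n\le\sigma^2m/\Delta$. $\square$

### Proof of Theorem 4.2

*Lower bounds for the risk.* Choose $N\le1+1/h_0$ attaining $\Delta_\mu$. By Lemma A.1,

$$\mathcal E(p_J)\le C(\Delta_\mu+1/J).$$

Letting $J\to\infty$ gives $I\le C\Delta_\mu$.

Put $\rho=c\{n(\Delta_\mu+1/J)\}^{-1/2}$, so that $\rho\le c(J/n)^{1/2}$. For $\mathcal F_s$, take $J=n^{1/(2s+3)}$. Since $\|p_J\|_{C^s}\le CJ^{s+1}$, bound (1) applies to $\rho p_J$ when $c$ is small. For $\mathcal G$, take $J$ to be a small multiple of $\ell_n$. By Lemma A.2, bound (1) applies to $\rho(1+g_J)$. In both cases $R_n\ge c\rho^2$, which is the required bound.

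*Lower bound for the information.* Let $Tf=1$ and put $\mathcal E_h=\|A_hf\|^2$. Let $1/N(h)$ be a reciprocal of an integer nearest to $h$. Theorem 4.1 gives $\mathcal E_h\ge c|h-1/N(h)|$. We claim that

$$\mathcal E_h+\mathcal E_{h'}\ge c\,|h-1/N(h')|,\qquad h,h'\in[h_0,1]. \tag{A4}$$

This is immediate if $N(h)=N(h')$. It is also immediate if either length is at least $\eta$ from its nearest reciprocal, where $\eta>0$ depends only on $h_0$.

In the remaining case we show that the left side of (A4) is at least $c$. By symmetry, suppose that $N=N(h)<N(h')$. Starting at $-u$, lay $N$ intervals of length $h$ end to end, followed by one of length $h'$. They cover $[0,1]$, with all centers in $(0,1)$, provided that

$$0<u<h/2,\qquad 0<Nh+h'-1-u<h'/2 .$$

When $h$ and $h'$ equal their nearest reciprocals, the admissible $u$ form the nonempty interval $(h'/2,\min\{h',h/2\})$. Only finitely many pairs of reciprocals occur. So, for $\eta$ small, the admissible interval always has length at least $c$.

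For each admissible $u$, the $N+1$ window integrals add up to 1. The Cauchy–Schwarz inequality and integration over $u$ give $c\le(N+1)(N\mathcal E_h+\mathcal E_{h'})$. This proves (A4).

Averaging (A4) over independent $h$ and $h'$ with distribution $\mu$ gives $I\ge c\Delta_\mu$. When $I>0$, the map $\int_Bf\mapsto Tf$ has norm at most $I^{-1/2}$. By the Riesz theorem, the constant function 1 has cost at most $I^{-1/2}$. Hence (2) gives $R_n\le C/(n\Delta_\mu)$.

*An estimator for every design.* Fix $h$. For $t\in(h/2,h)$, the interval $[0,t]$ is a window. For positive $t$ in

$$(1-(k+1)h,\ 1-(k+\tfrac12)h),$$

the interval $[t,1]$ is a union of $k+1$ consecutive windows.

These two ranges of $t$ have length $h/2$. Choose $k\ge0$ so that the center of the second lies in $[h/4,5h/4)$, and let $y$ be the average of the two centers. The centers are at most $h/2$ apart. Hence one range contains $(y-h/4,y)$ and the other contains $(y,y+h/4)$.

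Put $W(t)=W_J(4(t-y)/h)$. If the first range is on the left, then almost everywhere

$$\int_{y-h/4}^{y}W'(t)1_{[0,t]}\,dt-\int_y^{y+h/4}W'(t)1_{[t,1]}\,dt=1-W .$$

If it is on the right, then

$$\int_{y-h/4}^{y}W'(t)1_{[t,1]}\,dt-\int_y^{y+h/4}W'(t)1_{[0,t]}\,dt=1+W .$$

Each indicator here is a sum of at most $1+1/h_0$ window indicators, whose centers are translates of $t$. Thus $1\mp W=A_hw_h$ with $\|w_h\|^2\le CJ$. By Lemma A.3, $|\int Wf|\le C\omega_J/J$.

Using the weight $w_H(z)$ in (2), we obtain

$$R_n\le C(J/n+\omega_J^2/J^2).$$

Take $J=\lceil n^{1/(2s+3)}\rceil$ for $\mathcal F_s$ and $J=\lceil3\ell_n\rceil$ for $\mathcal G$, and apply (A1). $\square$

### Proof of Theorem 4.3

*Lower bounds.* If $\kappa=0$, apply (1) to a constant function. Otherwise, choose $N$ attaining $\kappa$ and form $P_J$ as in Lemma A.2.

For each $h\in\mathcal H$, at least $\kappa$ of the factors $\|A_{h_i}p_{i,J}\|^2$ are at most $C/J$, and the others are bounded. Hence

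$$\mathcal E(P_J)\le CJ^{-\kappa}. \tag{A5}$$

With $J=c\ell_n$, Lemma A.2 gives a $g_J\in\mathbb H_0$ such that

$$\mathcal E(1+g_J)\le C\ell_n^{-\kappa},\qquad\|g_J\|_{\mathbb H}\le n^{1/4}. \tag{A6}$$

Applying (1) to $c(\ell_n^\kappa/n)^{1/2}(1+g_J)$ proves the lower bound for $\mathcal G$.

For $\mathcal F_s$, the product $P_J$ can be too rough, so we discard part of it. Let $q_{i,0}=p_{i,1}$, and let $q_{i,l}=p_{i,2^l}-p_{i,2^{l-1}}$ for $l\ge1$. For a multi-index $l$, put $q_l=\bigotimes_iq_{i,l_i}$.

Then $Tq_0=1$, and $Tq_l=0$ for $l\ne0$. The comb cancels in each difference, so Lemma A.1 gives

$$\mathcal E(q_l)^{1/2}\le C2^{-|l|_1/2},\qquad\|q_l\|_{C^s}\le C2^{|l|_1+s|l|_\infty}.$$

For $J=2^L$ we have $P_J=\sum_{|l|_\infty\le L}q_l$. Define

$$f_L=\sum_{|l|_\infty\le L,\ |l|_1\le\kappa L}q_l .$$

At most $(L+1)^{d-1}$ indices with $|l|_\infty\le L$ have any given value of $|l|_1$. Summing over the retained terms, and using (A5) together with a sum over the discarded terms, we find

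$$Tf_L=1,\qquad\|f_L\|_{C^s}\le C(L+1)^{d-1}J^{\kappa+s},\qquad\mathcal E(f_L)^{1/2}\le C(L+1)^{d-1}J^{-\kappa/2}.$$

Choose $J\asymp n^{1/(2s+3\kappa)}$ and apply (1) to $c(L+1)^{1-d}J^{-\kappa-s}f_L$. This gives the stated bound.

For a single shape, replace $f_L$ by the product of $p_{i,J}$ over the $\kappa$ tiling coordinates. The same three relations then hold without the factors $(L+1)^{d-1}$.

*Upper bounds: a partition of unity.* In a coordinate whose lengths are reciprocals of integers, let $\mathcal N_i=\{1/h_i:h\in\mathcal H\}$. The measures $\nu_N$, $N\in\mathcal N_i$, are linearly independent. Indeed, in any subfamily the atom $1/(2N)$ of the member with largest $N$ belongs to no other member. So there are polynomials $\psi_{i,N}$ with

$$\int\psi_{i,N}\,d\nu_{N'}=1\{N=N'\},\qquad N,N'\in\mathcal N_i .$$

All these measures annihilate $1-\sum_N\psi_{i,N}$. Adding this remainder to one of the polynomials, we may assume that $\sum_N\psi_{i,N}=1$.

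In any other coordinate, set $\mathcal N_i=\{1\}$ and $\psi_{i,1}=1$. By Lemma A.4 in the first case and (A3) in the second, $\psi_{i,N}$ lies in the range of $A_{h_i}$ whenever $h\in\mathcal H$ and $h_i\ne1/N$.

We now have the finite decomposition

$$1=\sum_{N\in\prod_i\mathcal N_i}\ \bigotimes_i\psi_{i,N_i},$$

and it suffices to treat one term. For that $N$, the definition of $\kappa$ provides a shape $h\in\mathcal H$ for which $S=\{i:h_i=1/N_i\}$ has $k\le\kappa$ elements. We use only windows of this shape. If $k=0$, the term has bounded cost and needs no approximation. Suppose that $k\ge1$.

*Upper bounds: a multiscale expansion.* For $i\in S$, put $U_{i,l}(t)=-W_{2^l}(2N_it-1)$. This function vanishes at every atom of $\nu_{N_i}$ except $1/(2N_i)$, so $\int U_{i,l}\,d\nu_{N_i}=1$. Define

$$\varphi_{i,0}=\psi_{i,N_i}-U_{i,0},\qquad\varphi_{i,l}=U_{i,l-1}-U_{i,l}\quad(l\ge1).$$

Then $\sum_l\varphi_{i,l}=\psi_{i,N_i}$ in $L_1$, and $\int|\varphi_{i,l}|\le C2^{-l}$. For $l\ge1$, the function $\varphi_{i,l}$ is orthogonal to polynomials of degree less than $2^l$. By Lemmas A.3 and A.4, $\varphi_{i,l}=A_{h_i}w$ for some $w$ with $\|w\|\le C2^{l/2}$.

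For $l\in\{0,1,\dots\}^S$, let

$$\Phi_l=\bigotimes_{i\in S}\varphi_{i,l_i}\otimes\bigotimes_{i\notin S}\psi_{i,N_i}.$$

This function has cost at most $C2^{|l|_1/2}$. If $l\ne0$, integrating first in a coordinate where $l_i$ is largest gives

$$\Big|\int\Phi_lf\Big|\le C2^{-|l|_1}\omega_{2^{|l|_\infty}}. \tag{A7}$$

For $\mathcal G$, retain the indices with $|l|_\infty\le L$, where $3\ell_n\le2^L<6\ell_n$. The total cost is at most $C\ell_n^{k/2}$. By (A1) and (A7), the total bias is at most $C/n$. Then (2) gives $R_n(\mathcal G)\le C\ell_n^\kappa/n$.

For $\mathcal F_s$, we use an index set of sparse-grid type (Smolyak, 1963; Bungartz and Griebel, 2004). Put $\eta=s/2$ and retain

$$\Lambda=\{l:\ |l|_1+\eta|l|_\infty\le(k+\eta)L\}.$$

All indices with $|l|_\infty\le L$ belong to $\Lambda$, and their total cost is at most $C2^{kL/2}$.

If $|l|_\infty=L+j$ with $j\ge1$, write $l_i=L+j-b_i$ with $b_i\ge0$. Then $l\in\Lambda$ exactly when $|b|_1\ge(k+\eta)j$. The retained indices with this $j$ have total cost at most

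$$C\sum_{|b|_1\ge(k+\eta)j}2^{\{k(L+j)-|b|_1\}/2}\le Cj^{k-1}2^{kL/2-\eta j/2}.$$

At most $Cj^k$ indices with this $j$ are omitted. By (A1) and (A7), each contributes a bias of at most $C2^{-(k+s)L-(s-\eta)j}$.

Both bounds are summable in $j$. The term therefore contributes at most

$$C\{2^{kL}/n+2^{-2(k+s)L}\}$$

to (2). Choosing $2^L\asymp n^{1/(2s+3k)}$ gives $Cn^{-2(s+k)/(2s+3k)}$. Among $k\le\kappa$, this is largest at $k=\kappa$. $\square$

### Proof of Theorem 4.4

Let $v_n=(x^TV^{-1}x)^{-1}$. This is the minimum of $u^TVu$ subject to $u^Tx=1$, and $\hat\beta_G=\hat u^TY$ for the minimizer $\hat u$. For every vector $u$,

$$u^T\Sigma u=\sup\Big\{\Big(\sum_ju_j\int_{B_j}g\Big)^2:\ g\in\mathbb H_0,\ \|g\|_{\mathbb H}\le1\Big\}. \tag{A8}$$

By (A8) and Condition A, the risk of $\hat\beta_G$ given the windows is at most $Cv_n$, uniformly on $\mathcal G$.

Let $w$ be the weight constructed for $\mathcal G$ in the preceding proof, and let $\psi$ be the function it represents. Thus $Ew^2\le C\ell_n^\kappa$, and $|\int(1-\psi)f|\le C/n$ on $\mathcal G$. Put $u_j=w(z_j,H_j)/n$. Taking $f$ constant shows that

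$$E(u^Tx-1)^2\le C\ell_n^\kappa/n.$$

Also $E\,u^T\tilde\Omega u\le C\ell_n^\kappa/n$. Take $G$ independent of the windows and condition on it. This gives

$$E\,u^T\Sigma u\le E\Big(\int\psi G\Big)^2+\frac{Ew^2}{n}\,E\int G^2\le\frac{C\ell_n^\kappa}{n}.$$

Here the first term is $O(n^{-2})$, because it equals the supremum of $(\int\psi g)^2$ over the unit ball of $\mathbb H_0$.

If $u^Tx\ge1/2$, then $v_n\le4u^TVu$. The opposite event has probability at most $C\ell_n^\kappa/n$, and $v_n\le V_{11}/x_1^2\le C$ always. Hence $Ev_n\le C\ell_n^\kappa/n$. This proves (b) and one half of (a).

For the other half, take $g_J$ as in (A6), or $g_J=0$ if $\kappa=0$. By (A8) and the Cauchy–Schwarz inequality,

$$1=\sum_j\hat u_j\int_{B_j}(1+g_J)-\sum_j\hat u_j\int_{B_j}g_J\le Cv_n^{1/2}\Big[\Big\{\sum_j\Big(\int_{B_j}(1+g_J)\Big)^2\Big\}^{1/2}+n^{1/4}\Big].$$

The sum in braces has expectation at most $Cn/\ell_n^\kappa$. Therefore $1/v_n=O_p(n/\ell_n^\kappa)$, which completes (a).

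For (c), take $\tilde\Omega=\Omega$. Under the stated distribution of $f$, the conditional distribution of $\beta$ given the data is normal with variance $(1+1/v_n)^{-1}$. For any estimator, it follows from (a) that

$$E\,P_f(|\hat\beta_n-Tf|\le r_n)\le E\min\{1,\ r_n(1+1/v_n)^{1/2}\}\to0 .$$

Fatou's lemma gives the first assertion. If $\kappa\ge1$, the choice $r_n^2=\ell_n^{1/2}/n$ gives the second. $\square$
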